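# Sparse Multiple Kernel Learning: A Short Convergence Proof for Alternating Best Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Bertsimas, Iglesias and Johnson (2025) that alternating best response for Sparse Multiple Kernel Learning (SMKL) converges linearly once the selected kernels stop changing, provided the regularization is strong enough. We give a short proof with the same hypotheses and the same rate. The two updates interact only through a vector of kernel scores, and one difference of squares, applied to that vector, controls both of them. The proof needs no mixed Hessian and no existence theorem for saddle points, and it avoids an invalid step in the original argument. An example shows in what sense the limit is unique. Repeating the proof in another norm gives a rate that does not depend on the smallest kernel eigenvalue.

## 1 Introduction

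Consider $n$ training points with labels $\boldsymbol y\in\{-1,1\}^n$, together with symmetric positive semidefinite kernel matrices $\boldsymbol K_1,\dots,\boldsymbol K_q$. SMKL asks for a convex combination of at most $k_0$ of these kernels on which to train a support vector machine (SVM). Put $\boldsymbol Q_j:=\operatorname{Diag}(\boldsymbol y)\boldsymbol K_j\operatorname{Diag}(\boldsymbol y)$ and fix $C\ge0$ and $\lambda>0$. Bertsimas et al. (2025) formulate the task as

$$
\min_{\boldsymbol\beta\in\mathcal B}\ \max_{\boldsymbol\alpha\in\mathcal A}\ f(\boldsymbol\alpha,\boldsymbol\beta),\qquad
f(\boldsymbol\alpha,\boldsymbol\beta):=\boldsymbol 1^\top\boldsymbol\alpha-\frac12\sum_{j=1}^q\beta_j\,\boldsymbol\alpha^\top\boldsymbol Q_j\boldsymbol\alpha+\lambda\|\boldsymbol\beta\|^2, \tag{1}
$$

where

$$
\mathcal A:=\{\boldsymbol\alpha\in[0,C]^n:\boldsymbol y^\top\boldsymbol\alpha=0\},\qquad
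\mathcal B:=\{\boldsymbol\beta\in\mathbb R^q_+:\boldsymbol 1^\top\boldsymbol\beta=1,\ |\operatorname{supp}\boldsymbol\beta|\le k_0\}.
$$

With its stopping rule removed, their algorithm starts from some $\boldsymbol\beta_0\in\mathcal B$ and computes, for $t\ge1$,

$$
\boldsymbol\alpha_t\in\operatorname*{argmax}_{\boldsymbol\alpha\in\mathcal A}f(\boldsymbol\alpha,\boldsymbol\beta_{t-1}),\qquad
\boldsymbol\beta_t\in\operatorname*{argmin}_{\boldsymbol\beta\in\mathcal B}f(\boldsymbol\alpha_t,\boldsymbol\beta). \tag{2}
$$

A pair $(\boldsymbol\alpha,\boldsymbol\beta)$ is a *mutual best response* if $\boldsymbol\alpha$ maximizes $f(\cdot,\boldsymbol\beta)$ on $\mathcal A$ and $\boldsymbol\beta$ minimizes $f(\boldsymbol\alpha,\cdot)$ on $\mathcal B$. Their main theorem, stated in their Section 3.4, gives conditions under which (2) converges linearly to such a pair. Our aim is a simpler proof of that theorem.

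### 1.1 Contribution and Structure

We derive the convergence theorem (Theorem 1 below) from two inequalities, (7) and (8), that compare arbitrary iterates. Like the original, our proof is a contraction argument. It is simpler in three respects.

1. A difference of squares replaces the mixed Hessian, the bound on its operator norm, and the two gradient estimates derived from that bound.
2. Only the SVM update needs a perturbation argument, because the weight update is a projection.
3. The iterates are compared with one another, so no saddle point has to be obtained in advance.

Section 2 discusses earlier work. Section 3 records one standard fact about each subproblem, then states the theorem and a variant of it. Section 4, which is independent of the rest, adds a direct check of the other guarantee of Bertsimas et al. (2025), the validity of their semidefinite relaxation. The proofs are in Appendices A and B.

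**Notation:** Vectors and matrices are bold, $[q]:=\{1,\dots,q\}$, and $\|\cdot\|$ is the Euclidean norm. We write $m$ and $M$ for the smallest and largest of all the eigenvalues of $\boldsymbol K_1,\dots,\boldsymbol K_q$. Since $\operatorname{Diag}(\boldsymbol y)$ is orthogonal, $m\boldsymbol I\preceq\boldsymbol Q_j\preceq M\boldsymbol I$ for every $j$. For nonempty $\mathcal S\subseteq[q]$ with $|\mathcal S|\le k_0$, the simplex $\Delta_{\mathcal S}:=\{\boldsymbol\beta\in\mathcal B:\operatorname{supp}\boldsymbol\beta\subseteq\mathcal S\}$ is closed and convex.

## 2 Literature Review

We limit this review to the work closest to our argument and to the ideas that we borrow.

### 2.1 MKL Foundations

Lanckriet et al. (2004) cast the learning of a kernel combination as a semidefinite program. Later methods alternate between the predictor and the kernel weights. For instance, Kloft et al. (2011) analyze such a method under $\ell_p$ constraints as block coordinate descent.

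Problem (1) and iteration (2) are due to Bertsimas et al. (2025). So is the observation that the weight update is a Euclidean projection, which they compute with the method of Kyrillidis et al. (2013). They use that observation to implement the algorithm, and we use it in the analysis.

### 2.2 Best Response Dynamics

Contraction conditions for best response iterations go back at least to Li and Başar (1987). For unconstrained strongly convex-concave problems, Wang and Li (2020, Section 4.1) start from the saddle point and multiply the Lipschitz constants of the two response maps.

The proof in Appendix B of Bertsimas et al. (2025), which is the only proof of their theorem that we know, follows the same scheme. It assumes that $\nabla_{\boldsymbol\alpha}f$ vanishes at the SVM solution. This can fail because of the constraints, as the example in Section 3.3 shows. The step can be repaired by the standard stability argument for constrained maximizers (see Lin et al., 2020, Lemma 4.3). The simplifications in Section 1.1 apply equally to that repaired proof.

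Our tools are classical. Adding the optimality inequalities of two nearby problems is a standard device, found in Bonnans and Shapiro (2000, Proposition 4.32) and Nesterov (2005, Theorem 1). Nesterov also uses a single bound on a linear coupling twice, as we do for a quadratic one. Our uniqueness argument is the usual interchange of saddle points in a zero-sum game.

## 3 The Alternating Best Response Algorithm

Throughout this section, fix a nonempty $\mathcal S\subseteq[q]$ with $|\mathcal S|\le k_0$. Define the *score vector* $\boldsymbol w(\boldsymbol\alpha)\in\mathbb R^q$ by $w_j(\boldsymbol\alpha):=\boldsymbol\alpha^\top\boldsymbol Q_j\boldsymbol\alpha/(4\lambda)$ for $j\in\mathcal S$, and $w_j(\boldsymbol\alpha):=0$ otherwise. For $\boldsymbol\beta\in\Delta_{\mathcal S}$,

$$
f(\boldsymbol\alpha,\boldsymbol\beta)=\boldsymbol 1^\top\boldsymbol\alpha-2\lambda\,\boldsymbol\beta^\top\boldsymbol w(\boldsymbol\alpha)+\lambda\|\boldsymbol\beta\|^2. \tag{3}
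$$

### 3.1 The $\boldsymbol\alpha$-Subproblem

If $\boldsymbol\beta\in\mathcal B$ and $\boldsymbol\alpha$ maximizes $f(\cdot,\boldsymbol\beta)$ on $\mathcal A$, then

$$
f(\boldsymbol\alpha,\boldsymbol\beta)-f(\boldsymbol\alpha',\boldsymbol\beta)\ \ge\ \frac m2\|\boldsymbol\alpha-\boldsymbol\alpha'\|^2\qquad\text{for all }\boldsymbol\alpha'\in\mathcal A. \tag{4}
$$

Indeed, with $\boldsymbol h:=\boldsymbol\alpha'-\boldsymbol\alpha$, the difference $f(\boldsymbol\alpha,\boldsymbol\beta)-f(\boldsymbol\alpha+\varepsilon\boldsymbol h,\boldsymbol\beta)$ has the form $c\varepsilon+\frac{\varepsilon^2}{2}\sum_j\beta_j\boldsymbol h^\top\boldsymbol Q_j\boldsymbol h$. It is nonnegative for $0\le\varepsilon\le1$, so $c\ge0$. Taking $\varepsilon=1$ gives (4).

### 3.2 The $\boldsymbol\beta$-Subproblem

By (3), the function $f(\boldsymbol\alpha,\cdot)$ agrees on $\Delta_{\mathcal S}$ with $\lambda\|\cdot-\boldsymbol w(\boldsymbol\alpha)\|^2$ up to a constant. Hence a minimizer of $f(\boldsymbol\alpha,\cdot)$ on $\mathcal B$ that lies in $\Delta_{\mathcal S}$ is the Euclidean projection of $\boldsymbol w(\boldsymbol\alpha)$ onto $\Delta_{\mathcal S}$. We will use the textbook fact that projection onto a nonempty closed convex set does not increase distances.

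### 3.3 Algorithm Properties

We now state the convergence theorem. Its proof, and that of Theorem 2, are in Appendix A.

**Theorem 1** (Bertsimas et al., 2025)**.** *Let the kernels be positive definite. Suppose that, for some $T_0\ge1$, the iterates (2) satisfy $\operatorname{supp}\boldsymbol\beta_t\subseteq\mathcal S$ for all $t\ge T_0$. Suppose also that*

$$
\rho:=\frac{C^2nk_0M^2}{2\lambda m}<1.
$$

*Then the iterates converge to a mutual best response $(\boldsymbol\alpha^\star,\boldsymbol\beta^\star)$, and for all $t\ge T_0$,*

$$
\|\boldsymbol\alpha_{t+1}-\boldsymbol\alpha^\star\|\le\rho\|\boldsymbol\alpha_t-\boldsymbol\alpha^\star\|,\qquad
\|\boldsymbol\beta_{t+1}-\boldsymbol\beta^\star\|\le\rho\|\boldsymbol\beta_t-\boldsymbol\beta^\star\|. \tag{5}
$$

*The limit is the unique mutual best response with weights supported in $\mathcal S$. Moreover, every mutual best response, whatever its support, has first component $\boldsymbol\alpha^\star$.*

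The original statement calls the limit unique without qualification, while its proof addresses uniqueness in $\mathcal A\times\Delta_{\mathcal S}$. Theorem 1 contains that conclusion. It also gives uniqueness in all of $\mathcal A\times\mathcal B$ whenever $f(\boldsymbol\alpha^\star,\cdot)$ has a single minimizer on $\mathcal B$. Without some such condition, uniqueness across supports is false.

**Example.** Take $n=q=2$, $k_0=1$, $C=1$, $\lambda=5$, $\boldsymbol y=(1,-1)$, $\boldsymbol K_1=\operatorname{Diag}(1,2)$ and $\boldsymbol K_2=\operatorname{Diag}(2,1)$. Then $\rho=4/5$, $\mathcal A=\{(a,a):0\le a\le1\}$, and $\mathcal B$ consists of the unit vectors $\boldsymbol e_1,\boldsymbol e_2$. For either of them $f=2a-\frac32a^2+5$, so $\boldsymbol\alpha^\star=(\frac23,\frac23)$.

If ties go to the smaller index, then $\boldsymbol\beta_t=\boldsymbol e_1$ for all $t\ge1$, and every hypothesis holds. Yet both $(\boldsymbol\alpha^\star,\boldsymbol e_1)$ and $(\boldsymbol\alpha^\star,\boldsymbol e_2)$ are mutual best responses. Note also that $\nabla_{\boldsymbol\alpha}f(\boldsymbol\alpha^\star,\boldsymbol e_1)=(\frac13,-\frac13)\neq\boldsymbol 0$.

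The condition $\rho<1$ is severe when some kernel is nearly singular. A change of norm in our proof removes the dependence on $m$.

**Theorem 2.** *Let the kernels be positive definite, suppose that $\operatorname{supp}\boldsymbol\beta_t=\mathcal S$ for all $t\ge T_0$, and suppose that $\delta:=C^2nk_0M/(4\lambda)<1/3$. Then the conclusions of Theorem 1 hold with $2\delta/(1-\delta)$ in place of $\rho$, where errors in $\boldsymbol\alpha$ are measured in the norm $\|\boldsymbol h\|_{\mathcal S}:=(\sum_{j\in\mathcal S}\boldsymbol h^\top\boldsymbol Q_j\boldsymbol h)^{1/2}$.*

Since $\rho=2\delta M/m$, this improves both the condition on $\lambda$ and the rate whenever $M/m>3/2$.

## 4 The Semidefinite Relaxation

Write $\boldsymbol K(\boldsymbol\beta):=\sum_j\beta_j\boldsymbol K_j$. To certify the output of (2), Bertsimas et al. (2025) use the following problem in the variables $\eta,\theta\in\mathbb R$, $\boldsymbol\sigma\in\mathbb R^n_+$, $\boldsymbol\gamma\in\mathbb R^n$, $\boldsymbol\beta,\boldsymbol\omega\in\mathbb R^q_+$ and $\boldsymbol z\in[0,1]^q$:

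$$
\begin{aligned}
\min\quad& C\,\boldsymbol 1^\top\boldsymbol\sigma+\tfrac12\theta+\lambda\,\boldsymbol 1^\top\boldsymbol\omega\\
\text{s.t.}\quad& 1-\sigma_i\le y_i(\eta+\gamma_i)\quad(i\in[n]),\qquad
\begin{pmatrix}\theta&\boldsymbol\gamma^\top\\ \boldsymbol\gamma&\boldsymbol K(\boldsymbol\beta)\end{pmatrix}\succeq0,\\
&\boldsymbol 1^\top\boldsymbol\beta=1,\qquad \boldsymbol 1^\top\boldsymbol z\le k_0,\qquad \beta_j^2\le z_j\omega_j\quad(j\in[q]).
\end{aligned} \tag{6}
$$

**Theorem 3** (Bertsimas et al., 2025)**.** *Problem (6) is a convex relaxation of (1). That is, it is convex, and every $\boldsymbol\beta\in\mathcal B$ extends to a feasible point with objective value $\max_{\boldsymbol\alpha\in\mathcal A}f(\boldsymbol\alpha,\boldsymbol\beta)$.*

Their derivation uses a dual problem involving pseudoinverses, followed by the generalized Schur complement lemma. Appendix B reads the feasible point directly off the SVM solution.

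## 5 Conclusion

On a fixed support, the two subproblems of SMKL interact only through the score vector. One elementary bound on that vector yields the convergence theorem with its original rate, and a change of norm yields a rate free of the smallest eigenvalue. Both results assume that the support stabilizes. A natural next step is to find conditions on the data that guarantee this.

## Appendix A: Deferred Proofs from Section 3

**Proof of Theorem 1.** Let $s,t\ge T_0$ and write $\boldsymbol w_t:=\boldsymbol w(\boldsymbol\alpha_t)$. For $j\in\mathcal S$,

$$
4\lambda\,(\boldsymbol w_s-\boldsymbol w_t)_j=(\boldsymbol\alpha_s-\boldsymbol\alpha_t)^\top\boldsymbol Q_j(\boldsymbol\alpha_s+\boldsymbol\alpha_t),
$$

and $\|\boldsymbol\alpha_s+\boldsymbol\alpha_t\|\le2C\sqrt n$. Since $\boldsymbol\beta_s,\boldsymbol\beta_t$ are the projections of $\boldsymbol w_s,\boldsymbol w_t$ onto $\Delta_{\mathcal S}$, it follows that

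$$
\|\boldsymbol\beta_s-\boldsymbol\beta_t\|\ \le\ \|\boldsymbol w_s-\boldsymbol w_t\|\ \le\ \ell\,\|\boldsymbol\alpha_s-\boldsymbol\alpha_t\|,\qquad \ell:=\frac{CM\sqrt{nk_0}}{2\lambda}. \tag{7}
$$

Now apply (4) with $(\boldsymbol\alpha,\boldsymbol\alpha',\boldsymbol\beta)=(\boldsymbol\alpha_{s+1},\boldsymbol\alpha_{t+1},\boldsymbol\beta_s)$, and add the same inequality with $s$ and $t$ exchanged. Only the middle term of (3) survives:

$$
m\|\boldsymbol\alpha_{s+1}-\boldsymbol\alpha_{t+1}\|^2\ \le\ 2\lambda\,(\boldsymbol\beta_t-\boldsymbol\beta_s)^\top(\boldsymbol w_{s+1}-\boldsymbol w_{t+1})\ \le\ 2\lambda\ell\,\|\boldsymbol\beta_s-\boldsymbol\beta_t\|\,\|\boldsymbol\alpha_{s+1}-\boldsymbol\alpha_{t+1}\|. \tag{8}
$$

The last step is Cauchy–Schwarz followed by (7). Thus $\|\boldsymbol\alpha_{s+1}-\boldsymbol\alpha_{t+1}\|\le(2\lambda\ell/m)\|\boldsymbol\beta_s-\boldsymbol\beta_t\|$. As $2\lambda\ell^2/m=\rho$, combining this with (7) in either order gives

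$$
\|\boldsymbol\alpha_{s+1}-\boldsymbol\alpha_{t+1}\|\le\rho\|\boldsymbol\alpha_s-\boldsymbol\alpha_t\|,\qquad
\|\boldsymbol\beta_{s+1}-\boldsymbol\beta_{t+1}\|\le\rho\|\boldsymbol\beta_s-\boldsymbol\beta_t\|. \tag{9}
$$

Taking $s=t+1$ shows that the step lengths decay geometrically, so the iterates converge to some $(\boldsymbol\alpha^\star,\boldsymbol\beta^\star)\in\mathcal A\times\Delta_{\mathcal S}$. Letting $s\to\infty$ in (9) gives (5). For all $\boldsymbol\alpha\in\mathcal A$ and $\boldsymbol\beta\in\mathcal B$, the inequalities $f(\boldsymbol\alpha,\boldsymbol\beta_t)\le f(\boldsymbol\alpha_{t+1},\boldsymbol\beta_t)$ and $f(\boldsymbol\alpha_t,\boldsymbol\beta_t)\le f(\boldsymbol\alpha_t,\boldsymbol\beta)$ pass to the limit. Hence the limit is a mutual best response.

Finally, any mutual best response $(\boldsymbol\alpha',\boldsymbol\beta')$ satisfies

$$
f(\boldsymbol\alpha',\boldsymbol\beta^\star)\ge f(\boldsymbol\alpha',\boldsymbol\beta')\ge f(\boldsymbol\alpha^\star,\boldsymbol\beta')\ge f(\boldsymbol\alpha^\star,\boldsymbol\beta^\star),
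$$

so $\boldsymbol\alpha'=\boldsymbol\alpha^\star$ by (4). If also $\boldsymbol\beta'\in\Delta_{\mathcal S}$, then $\boldsymbol\beta'=\boldsymbol\beta^\star$, because each is the projection of $\boldsymbol w(\boldsymbol\alpha^\star)$ onto $\Delta_{\mathcal S}$. ∎

**Proof of Theorem 2.** We recompute the constants in (4) and (7) for the norm $\|\cdot\|_{\mathcal S}$. Let $s,t\ge T_0$.

The entries of $\boldsymbol w_t$ lie in $[0,\delta/k_0]$. Its projection $\boldsymbol\beta_t$ is positive on $\mathcal S$, so a small amount of weight can be moved in either direction between any two indices of $\mathcal S$. Optimality therefore forces $\beta_{t,j}-w_{t,j}$ to be the same for all $j\in\mathcal S$. Some weight is at least $1/k_0$, so every weight on $\mathcal S$ is at least $m':=(1-\delta)/k_0$. Consequently

$$
\sum_j\beta_{t,j}\,\boldsymbol h^\top\boldsymbol Q_j\boldsymbol h\ge m'\|\boldsymbol h\|_{\mathcal S}^2\qquad\text{for all }\boldsymbol h\in\mathbb R^n,
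$$

and (4) holds at $\boldsymbol\beta_t$ in the new norm with constant $m'$.

Next, take $\boldsymbol h=\boldsymbol\alpha_s-\boldsymbol\alpha_t$. Cauchy–Schwarz for the form $\boldsymbol Q_j$ gives

$$
\big(\boldsymbol h^\top\boldsymbol Q_j(\boldsymbol\alpha_s+\boldsymbol\alpha_t)\big)^2\le4C^2nM\;\boldsymbol h^\top\boldsymbol Q_j\boldsymbol h.
$$

Summing over $j\in\mathcal S$ shows that (7) holds with right side $\ell'\|\boldsymbol\alpha_s-\boldsymbol\alpha_t\|_{\mathcal S}$, where $\ell':=C\sqrt{nM}/(2\lambda)$. The proof of Theorem 1 now applies with rate $2\lambda\ell'^2/m'=2\delta/(1-\delta)<1$. ∎

## Appendix B: Deferred Proof from Section 4

**Proof of Theorem 3.** The objective of (6) is linear, and its constraints are linear, semidefinite or rotated second-order cone constraints. So the problem is convex.

Fix $\boldsymbol\beta\in\mathcal B$ and a maximizer $\boldsymbol\alpha$ of $f(\cdot,\boldsymbol\beta)$ on $\mathcal A$. Set $\boldsymbol u:=\operatorname{Diag}(\boldsymbol y)\boldsymbol\alpha$, $\boldsymbol\gamma:=\boldsymbol K(\boldsymbol\beta)\boldsymbol u$ and $\theta:=\boldsymbol u^\top\boldsymbol\gamma$. The block matrix in (6) is then $[\boldsymbol u\ \ \boldsymbol I]^\top\boldsymbol K(\boldsymbol\beta)[\boldsymbol u\ \ \boldsymbol I]\succeq0$.

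Since $\mathcal A$ is defined by linear constraints, the Karush–Kuhn–Tucker conditions hold at $\boldsymbol\alpha$. They provide $\eta\in\mathbb R$ such that, with $r_i:=1-y_i(\eta+\gamma_i)$, we have $\alpha_i=C$ when $r_i>0$ and $\alpha_i=0$ when $r_i<0$. Set $\sigma_i:=\max(r_i,0)$. Then $C\sigma_i=\alpha_ir_i$, and summing over $i$ gives $C\,\boldsymbol 1^\top\boldsymbol\sigma=\boldsymbol 1^\top\boldsymbol\alpha-\theta$.

Finally, let $\boldsymbol z$ be the indicator vector of $\operatorname{supp}\boldsymbol\beta$, and set $\omega_j:=\beta_j^2$. The resulting point is feasible, and its objective value is $\boldsymbol 1^\top\boldsymbol\alpha-\theta/2+\lambda\|\boldsymbol\beta\|^2=f(\boldsymbol\alpha,\boldsymbol\beta)$. ∎
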